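# A Tribonacci Threshold for Dynamic Surface Control with a Logarithmic Performance Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether a prescribed-performance barrier still confines the tracking error after passing through dynamic surface filters. We study the altitude controller of Zhao and Hao, whose filters and damping terms grow with a common exponent $r$. The plant is a strict-feedback system of order $n\ge3$ with measured state, known time-dependent gains and known globally Lipschitz drift. Let $r_*=1.8392\ldots$ be the tribonacci constant. For $r\ge r_*$, every solution starting in the performance funnel stays in it, and all signals enter a fixed bounded set within a fixed time. This holds for all gains and filter time constants, under bounded disturbances and partial loss of actuator effectiveness, with no assumption on the derivatives of the virtual controls. The threshold is sharp. For every choice of gains, some fault-free solutions escape in finite time if $r=1$ or $(3+\sqrt{17})/4\le r<r_*$. For the triple integrator with a constant funnel, they do so for every $1\le r<r_*$.

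## 1 Introduction

Prescribed performance control and funnel control confine a tracking error by a feedback that becomes infinite at a performance boundary [2, 3]. In a plant of higher order this feedback is only a virtual control. Dynamic surface control (DSC) avoids differentiating it by passing it through a filter [4]. The usual analysis is semiglobal, and this remains so in recent designs that combine the two techniques [6].

Zhao and Hao [1] control the altitude of a hypersonic vehicle by following a logarithmic barrier with filters of fixed-time type [5],
$$\tau\dot w=-y^r-\tanh(y/l)-y,$$
where $y$ is the filter error. Their proof assumes that the virtual controls have bounded derivatives. Since the first virtual control is singular at the boundary, this assumption already excludes the event that the barrier should prevent. Other works obtain guarantees by changing the controller. Further barriers can be placed on the intermediate errors, which must then start inside them [7, 8], or the DSC design can be rebuilt around a different energy function [9]. These methods also handle unknown nonlinearities, but they do not say whether the controller with one barrier and fixed filters is safe.

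We ask for which exponents $r$ it is safe from every initial state. The answer has a mechanical explanation. For $r<2$, an error moving at a large speed $R$ behaves like a ball between two walls. Each crossing dissipates energy of order $R^r$. In each nearly elastic rebound, the lag of the *second* filter supplies energy of order
$$R^{\frac{r+1}{r(r-1)}}(\ln R)^{-\frac{2-r}{r-1}}.$$
The two powers agree at the real root $r_*$ of
$$r^3=r^2+r+1,$$
and there the logarithm favors dissipation. Rebounds cease to be nearly elastic below $r_0=(3+\sqrt{17})/4=1.7807\ldots$, the positive root of $2r^2=3r+1$.

Under Assumptions 1–3 below, this paper makes three contributions. Firstly, for $r\ge r_*$ we prove funnel invariance and a fixed-time bound from all initial states in the funnel, with no tuning condition (Theorem 1). The derivative bounds assumed in [1] become conclusions. Then, we prove finite-time escape without faults, for all $n\ge3$ and all gains, when $r=1$ or $r_0\le r<r_*$. Finally, we cover $1<r<r_0$ for the triple integrator, which gives a necessary and sufficient condition (Theorem 2 and Corollary 1). We know of no earlier exact growth threshold for a filtered barrier.

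## 2 Problem Formulation

### 2.1 The plant and the fault model

Let $n\ge3$ and $\bar x_i=(x_1,\dots,x_i)$. Consider
$$\begin{aligned}\dot x_i&=g_i(t)x_{i+1}+f_i(t,\bar x_i)+d_i(t),\qquad i<n,\\ \dot x_n&=g_n(t)\lambda(t)u+f_n(t,\bar x_n)+d_n(t).\end{aligned}\tag{1}$$
The state is measured. The objective is $|x_1-h_d(t)|<\rho(t)$.

**Assumption 1.** The known functions $g_i,\rho,h_d$ are $C^1$ and bounded, with bounded derivatives. Moreover, $\inf g_i>0$ and $\inf\rho>0$.

**Assumption 2.** The known functions $f_i$ are $C^1$, with $|\partial f_i/\partial\bar x_i|\le C$ and $|f_i|+|\partial_tf_i|\le C(1+|\bar x_i|)$.

**Assumption 3.** The unknown functions $d_i,\lambda$ are measurable, with $|d_i|\le\bar d$ and $0<\lambda_0\le\lambda\le1$. Any actuator bias is included in $d_n$.

The letters $c,C$ denote positive constants determined by these bounds, the controller and the auxiliary exponents. We write $X\asymp X'$ for $cX'\le X\le CX'$. The symbols $O$ and $o$ are uniform in time and state, but may also depend on other auxiliary constants. Differential inequalities hold almost everywhere.

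### 2.2 The barrier and the filters

Define
$$\xi=\frac{x_1-h_d}{\rho},\qquad \delta=1-\xi^2,\qquad \varepsilon=\ln\frac{1+\xi}{1-\xi},\qquad L=1+|\varepsilon|,\qquad B=\frac L\delta .$$
Then $L\asymp\ln(e/\delta)\asymp\ln(eB)$. With $v=x_2$ and $a=g_1/\rho$, we have $\dot\xi=av+O(1)$.

The first virtual control is
$$\alpha_1=-b(t,\xi),\qquad b=k_b(t)\frac{\varepsilon}{\delta}+b_0(t,\xi).\tag{2}$$
Here $k_b$ satisfies the same conditions as $g_i$, and $b_0\in C^1$ satisfies $|b_0|+|\partial_tb_0|\le CL$ and $|\partial_\xi b_0|\le C/\delta$. Thus $|b|+|b_t|\le CB$ and $|b_\xi|\le CB/\delta$. Near $|\xi|=1$ we also have $b\operatorname{sgn}\xi\ge cB$ and $b_\xi\ge cB/\delta$.

Fix $r\ge1$. An odd $C^1$ function $\phi$ has *exponent $r$* if $\phi'(s)\asymp(1+|s|)^{r-1}$. An example is $k_1s+k_2|s|^r\operatorname{sgn}s+k_3\tanh(s/l)$ with positive constants. Such a function satisfies
$$\frac{\phi(s)-\phi(s')}{s-s'}\asymp(1+|s|+|s'|)^{r-1}.\tag{3}$$
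Choose any $\phi_i,\kappa_i$ of exponent $r$. The filter time constants are absorbed in the $\phi_i$. The controller is
$$\begin{aligned}&\dot w_i=-\phi_i(y_i),\qquad y_i=w_i-\alpha_i,\qquad z_{i+1}=x_{i+1}-w_i&&(1\le i<n),\\ &g_i\alpha_i=-\phi_{i-1}(y_{i-1})-f_i-\kappa_i(z_i)&&(2\le i\le n),\end{aligned}\tag{4}$$
with $u=\alpha_n$. The variables $(\xi,y,z)$ are coordinates for the closed loop, and
$$\begin{aligned}\dot y_i&=-\phi_i(y_i)-\dot\alpha_i,\\ \dot z_i&=-\kappa_i(z_i)+g_i(y_i+z_{i+1})+d_i\qquad(2\le i<n),\\ \dot z_n&=-\lambda\kappa_n(z_n)+(1-\lambda)\big(\phi_{n-1}(y_{n-1})+f_n\big)+d_n.\end{aligned}\tag{5}$$
Each initial state with $|\xi|<1$ has a unique maximal solution. We say that it *escapes* if its existence time $t_{\max}$ is finite and $\limsup_{t\uparrow t_{\max}}|\xi|=1$.

### 2.3 The inner loops

At large amplitude the inner loops act as one filter. We show this with a maximum-type small-gain function [10] and domination at infinity, in the spirit of [11].

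For $r>1$, fix $\vartheta\in(2-1/r,r)$. For $j\in\{1,2\}$ and $K>0$, put $m_i=\vartheta^{i-j}$ and
$$N_j=\max_{j\le i<n}\max\{|y_i|,|z_{i+1}|/K\}^{1/m_i},\qquad I_j=1+|\bar x_j|+|\alpha_j|+|\dot\alpha_j|.$$

**Lemma 1.** Let $r>1$. Suppose that $K$ is sufficiently large, or that $\lambda\equiv1$ and $K>0$ is arbitrary. There are $c_0,c_K,C_K>0$, with $c_0$ independent of $K$, such that
$$N_j\ge C_K,\quad I_j\le c_0N_j^r\quad\Longrightarrow\quad\dot N_j\le-c_KN_j^r.$$

**Proof:** Choose $c_0\le1$ with $|\phi_j(s)|\ge2c_0|s|^r$, and let $N=N_j$ be large. Since $x_{i+1}=z_{i+1}+y_i+\alpha_i$, we have $|\bar x_{j+1}|\le2N^r$. Induction in (4) gives
$$|\alpha_i|+|\bar x_{i+1}|=O(N^{rm_{i-1}})\qquad(j<i<n).$$
By (5), $\dot z_{i+1}=O(N^{rm_i})$ for $j\le i<n$, and $\dot y_j=O(N^r)$. Differentiating (4) now gives, inductively,
$$\dot\alpha_i=O(N^{(2r-1)m_{i-1}})=o(N^{rm_i}),\qquad \dot y_i=O(N^{rm_i})\qquad(j<i<n).$$

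If $y_i$ attains the maximum, its modulus therefore decreases at a rate of order $N^{rm_i}$. The same holds if $z_{i+1}$ attains it and $i+1<n$, since its forcing is $O(N^{\vartheta m_i})=o(N^{rm_i})$. If $z_n$ attains it, the damping is at least $c\lambda_0K^rN^{rm_{n-1}}$. For large $N$ the forcing is at most $C(1-\lambda)N^{rm_{n-1}}+C$, with $C$ independent of $K$, so the damping dominates. In every case $\dot N\le-c_KN^{1+(r-1)m_i}\le-c_KN^r$. ∎

We record two consequences. First, let $Y(t)$ be an envelope whose infimum tends to infinity with a parameter. If $\dot Y=o(Y^r)$ and $I_2\le c_0(Y/2)^r$, then, after decreasing $c_K$,
$$\frac{d}{dt}\frac{N_2}{Y}\le-c_KY^{r-1}\quad\text{whenever}\quad N_2\ge Y/2.\tag{6}$$
Second, if $B$ stays bounded, then $I_1=O(1+N_1)$, so $N_1$ stays bounded. Hence, for $r>1$, every solution with $t_{\max}<\infty$ escapes.

## 3 Main Results

### 3.1 Energy estimates

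In this subsection $r_0\le r<3$ and $N=N_2$.

**Step 1. The energy.** Put
$$F=\phi_1(b),\qquad U=U_0+\int_0^\xi F(t,s)\,ds,\qquad E=\tfrac12av^2+U,\qquad\sigma=U/E.$$
For a sufficiently large constant $U_0$,
$$U\ge1,\qquad U\asymp\delta B^r=L^r\delta^{1-r},\qquad|U_t|\le CU,\qquad|F|\le CB^r,\qquad\xi F\ge cB^r-C.$$
Note that $y_1=v-z_2+b$. From (4) and (5),
$$\dot v=-F+p,\qquad\dot E=avp+O(E+B^r),\tag{7}$$
where
$$p=\phi_1(b)-\phi_1(y_1)-\kappa_2(z_2)+g_2(y_2+z_3)+d_2.$$

For a large parameter $R$, define the rebound depth $\delta_*$ and the rebound gain $G$ by
$$\delta_*=\big(R^{-2}\ln^rR\big)^{1/(r-1)},\qquad G^r=R^3\delta_*^{\,r-2}.$$
Then $U\le2R^2$ implies $\delta\ge c\delta_*$, and $U\asymp R^2$ implies $\delta\asymp\delta_*$. The number $G$ is the rebound energy displayed in the introduction. Consequently,
$$G=o(R^2),\qquad G=o(R^r)\ \text{ if }r\ge r_*,\qquad G\ge R^{r+c}\ \text{ if }r<r_*.\tag{8}$$

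**Step 2. Time spent near the boundary.** For $0<\gamma<1/2$, set
$$H=E+R^r,\qquad Q=\frac{E\sigma^\gamma}{H\delta}.$$
Observe that $Q\ge cB^r/H$. The next lemma is a weighted form of the virial identity of mechanics.

**Lemma 2.** Along every solution there is an absolutely continuous function $Z$ such that
$$|Z|\le C\sqrt E/H,\qquad\dot Z\ge cQ-C-C|p|/H.$$

**Proof:** Let $s=v\sqrt{a/(2E)}$, so that $s^2=1-\sigma$. From (7) and $\dot U=aFv+O(B^r)$,
$$\sqrt E\,\dot s=\sqrt{a/2}\,(-F+\sigma p)+O(B^r/\sqrt E).$$
The function $\chi(s)=\int_0^s(1-\tau^2)^{\gamma-1}d\tau$ is bounded, and $\chi'(s)=\sigma^{\gamma-1}\ge1$. Take $Z=-\xi\chi(s)\sqrt E/H$. Using (7) and $|\dot\xi|\le C\sqrt E$, we obtain
$$H\dot Z\ge\sigma^{\gamma-1}\big(cB^r-C-CB^r/\sqrt E\big)-C|p|-CE.$$
Since $E\ge U\to\infty$ as $B\to\infty$, the bracket is at least $cB^r-C$ with new constants. Finally, $\sigma^{\gamma-1}B^r\asymp HQ$ and $\sigma^{\gamma-1}\le E\le H$. ∎

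**Step 3. An envelope for the inner loops.** Set
$$\Gamma=\max\{G,R^r\},\qquad P=R^r+\Gamma Q.$$
At a fixed time and state, $P$ increases with $R$ for large $R$.

**Lemma 3.** Let $\gamma$ be sufficiently small, depending on $r$. Suppose that $E\le2R^2$, $z_2=O(R)$ and $N=O(P)$. If $r<r_*$, suppose also that $E\ge R^2/2$. Then, as $R\to\infty$,
$$R(R+B)^{r-1}+R^{r-1}B\le CR^r(1+Q),\tag{9}$$
$$g_2\dot\alpha_2=-\phi_1'(y_1)\,b_\xi\,\dot\xi+o(P^r),\qquad\dot P=o(P^r).\tag{10}$$
Moreover, $I_2\le CP^r$, and $I_2=o(P^r)$ if $r\ge r_*$. The constants $C$ do not depend on $K$ or on the constants implied in the hypotheses.

**Proof:** Put $\omega=\sqrt E/\delta$, and note that $\sigma\ge1/(2R^2)$. We first prove (9) together with
$$\omega=o(P^{r-1}),\qquad B^{2r-1}=o(P^r),\qquad B^r\omega\le\big(C(G/\Gamma)^r+o(1)\big)P^r.\tag{11}$$

*Case $E\le2R^r$.* The hypotheses force $r\ge r_*$. Hence
$$P=R^r(1+Q)\asymp R^r+E\sigma^\gamma/\delta\ge c(R+B)^r,$$
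which gives (9). Also,
$$\omega\le C(P/\delta)^{1/2}R^\gamma\le CP^{1/2+1/(2r)+\gamma/r}.$$
Since $r>r_0$, this exponent is below $r-1$ for small $\gamma$. Together with $B^r\le CP$, this gives (11).

*Case $E>2R^r$.* Now $r<2$, $Q\asymp\sigma^\gamma/\delta$ and $L\le C\ln R$. Thus $B\le CRQ$. Since $RB^{r-1}\le R^r+R^{r-1}B$, we obtain (9).

Let $\zeta=\delta_*/\delta\le C$. From $U\asymp L^r\delta^{1-r}$,
$$\sigma\ge c\,\zeta^{r-1}(1+|\ln\zeta|)^{-r}\ge c\,\zeta,\qquad\text{so}\qquad P\ge c(\Gamma/\delta_*)\zeta^{1+\gamma}.$$
We also have $\omega\le CR\zeta/\delta_*$ and $B^r\omega\le CR^3\zeta^2/\delta_*^2$. Choose $\gamma$ with $r(1+\gamma)\le2$. Then
$$\frac{B^r\omega}{P^r}\le C\Big(\frac G\Gamma\Big)^r,\qquad\frac{\omega}{P^{r-1}}\le\frac{CG^r}{R^2\Gamma^{r-1}}\le\frac{CG}{R^2}=o(1).$$
Finally, $B^{r-1}\le C/\delta=o(\omega)$. This proves (11).

By (3) and (9), $p=O(P)$. Differentiate $\alpha_2$ in (4), using $\dot y_1=-\phi_1(y_1)+b_t+b_\xi\dot\xi$. The terms other than the one shown in (10) are
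$$O\big((R+B)^{2r-1}+R^{r-1}P\big)=o(P^r).$$
The same bound covers $1+|\bar x_2|+|\alpha_2|$. The term shown has modulus at most
$$CB^r\omega+O(R^{r-1}B\omega)=CB^r\omega+o(P^r).$$
The claims about $I_2$ now follow from (8) and (11).

Logarithmic differentiation gives $|\dot Q|\le CQ(\omega+|p|/\sqrt E)$. The hypotheses and (8) give $\Gamma\le H$, so $\Gamma Q/\sqrt E\le\omega$. Therefore $|\dot P|\le C(P+|p|)\omega=o(P^r)$. ∎

### 3.2 Stability analysis

**Theorem 1.** Consider the closed loop (1), (2), (4) under Assumptions 1–3, with $r\ge r_*$. There are $T,M<\infty$, independent of the initial state and of the admissible $d_i,\lambda$, such that the following hold whenever $|\xi(0)|<1$.

1. The solution exists for all $t\ge0$, all signals are bounded, and $\sup_t|\xi(t)|<1$.
2. For almost all $t\ge T$, we have $|\varepsilon|+|x|+|w|+|u|+\sum_{i<n}|\dot\alpha_i|\le M$.

**Proof:** Fix a large $K$ as in Lemma 1, and let constants depend on it. Bounds on $B,y,z$ imply bounds on all the listed signals.

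*The case $r\ge3$.* Let $W=\max\{B,K_0N_1\}$ with a large constant $K_0$, and suppose that $W$ is large. If $W=B$, then $v=z_2+y_1-b$ gives $\dot\xi\operatorname{sgn}\xi\le-cB$, so $\dot B\le-cB^2$. If $W=K_0N_1$, then
$$I_1\le CB^2(B+N_1)/L\le CW^3/\ln W=o(N_1^r),$$
and Lemma 1 applies. Thus $\dot W\le-cW^2$ above a fixed level, which proves both statements.

*The case $r_*\le r<3$.* Here $P=R^r(1+Q)$. We take $\eta>0$ small and then $R$ large; the constants $c,C$ do not depend on $\eta$. Put $Y=\eta^4P$ and define the time-dependent sets
$$\Omega_R=\{E\le R^2,\ |z_2|\le\eta R,\ N\le Y\}.$$
We claim that a solution in $\Omega_R$ lies in $\Omega_{(1-\eta^2)R}$ after a time $t_R=R^{1-r}$.

Work on the largest initial part of this time window on which $E\le2R^2$, $|z_2|\le2\eta R$ and $N\le2Y$. By Lemma 3 and (6), $N\le Y$ persists. Moreover, $N\le Y/2$ after a time $O(R^{r(1-r)})=o(t_R)$.

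We have $|p|\le CR(R+B)^{r-1}+CY$. By Young's inequality, the first term is at most an arbitrarily small multiple of $B^r$ plus a multiple of $R^r$. For small $\eta$, Lemma 2 therefore gives $\dot Z\ge cQ-C$, with $|Z|\le Ct_R$. Hence
$$\int Q\,dt\le Ct_R,\qquad\int P\,dt\le CR.\tag{12}$$

In (7), add and subtract $\phi_1(b-z_2)$ inside $p$. Using (3), (9) and $E+B^r\le CH(1+Q)=o(RP)$, we obtain the first of the inequalities
$$\dot E\le-c|v|^{r+1}+C\eta RP,\qquad\frac d{dt}|z_2|\le-c|z_2|^r+C\eta^4P.\tag{13}$$
The second follows from (5). On any subinterval, $E$ thus increases by at most $C\eta R^2$, and $|z_2|$ by at most $C\eta^4R$. The three provisional bounds are strictly improved. They confine the state to a compact set, so they hold on the whole window.

If $|z_2|\le\eta R/2$ at some time, its final value is at most $(\eta/2+C\eta^4)R$. Otherwise, its final value is at most $(\eta-c\eta^r+C\eta^4)R$. Since $r<3$, both are below $\eta(1-\eta^2)R$.

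If $E\le R^2/2$ at some time, its final value is at most $(1/2+C\eta)R^2$. Otherwise, wherever $\sigma\ge1/4$,
$$Q\ge c\min\{1,R^{2-r}\}/\delta_*\to\infty,$$
because $2/(r-1)>r-2$. By (12), these times have measure $o(t_R)$. At all other times $|v|\ge cR$, so (13) bounds the final energy by $(1-c+C\eta)R^2$. In both cases the final energy is below $(1-\eta^2)^2R^2$. Finally, $Y/2$ is at most the envelope belonging to $(1-\eta^2)R$. This proves the claim for all $R$ at or above some $R_0$.

The sets $\Omega_R$ increase with $R$ and contain any given initial state for large $R$. Iterating the claim brings the solution into $\Omega_{R_0}$ within the time
$$T=R_0^{1-r}\sum_{k\ge0}(1-\eta^2)^{k(r-1)}.$$
From then on we apply the claim repeatedly with $R=R_0$. The bounds valid on each window prove both statements. ∎

### 3.3 Escape analysis

A *launch with speed $V$* is the initial state
$$\xi=0,\qquad x_2=V,\qquad y_1=\dots=y_{n-1}=0,\qquad z_3=\dots=z_n=0.$$
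Its tracking error is zero, and every filter starts at the value of its input, as is customary in DSC.

**Theorem 2.** Consider the closed loop (1), (2), (4) under Assumptions 1–3, with $\lambda\equiv1$. Suppose that one of the following holds.

1. $r_0\le r<r_*$.
2. $r=1$.
3. $1<r<r_0$, $n=3$, $g_i\equiv\rho\equiv1$ and $f_i\equiv d_i\equiv h_d\equiv0$.

Then every launch with sufficiently large speed $V$ escapes, and $t_{\max}\to0$ as $V\to\infty$.

**Proof of case 1:** By (8), we may decrease $\gamma$ so that $R^r=o(GR^{-2\gamma})$. When $E\asymp R^2$, we then have
$$cR^{-2\gamma}\le Q\le C/\delta_*,\qquad R^r(1+Q)=o(GQ),\qquad P\asymp GQ.$$
By Lemma 3, we can fix $K_1$ so that $Y=K_1P$ satisfies $I_2\le c_0(Y/2)^r$. We will choose small $K,\eta\le1$ and a large $K_2\ge1$. Neither $K_1$ nor the constants $c,C$ depend on these three numbers.

Suppose that $E=R^2$, $|z_2|\le K_2R$ and $N\le Y$ at some time. Consider the following window of length $t_R=\eta R/G$. By (8), $Rt_R\to\infty$.

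**Step 1. Bounds on the window.** Assume provisionally that $R^2/2\le E\le2R^2$, $|z_2|\le2K_2R$ and $N\le2Y$. By (6), $N\le Y$ persists. By (7) and (9),
$$p=g_2(y_2+z_3)+o(GQ),\qquad\dot E=ag_2v(y_2+z_3)+o(RGQ).\tag{14}$$
In particular, $|p|/H=o(Q)$. Lemma 2, applied with $\gamma/2$, yields
$$\int Q\,dt\le\int\sigma^{-\gamma/2}Q\,dt\le C(t_R+1/R)\le Ct_R.\tag{15}$$
So $E$ changes by at most $C\eta R^2$, and $|z_2|$ increases by at most $C\eta R$. For small $\eta$, the provisional bounds hold on the whole window. There we also have
$$|\dot\sigma|\le C\big(\sqrt E/\delta+|p|/\sqrt E\big)\le CR/\delta_*.\tag{16}$$

**Step 2. The second filter supplies energy.** Fix $\sigma_0\in(0,1/4]$. In this step only, constants may depend on $\sigma_0$. Let $t$ be at least $\delta_*/R$ after the start of the window, with $\sigma_0\le\sigma(t)\le1-\sigma_0$.

By (16), $\sigma_0/2\le\sigma\le1-\sigma_0/2$ on a preceding interval of length $c\delta_*/R$. On that interval $v$ has a constant sign, $|v|\asymp R$, $\delta\asymp\delta_*$, $B^r\asymp R^2/\delta_*$ and $R=o(B)$. Hence (10) gives
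$$-\dot\alpha_2\operatorname{sgn}v\ge cR^3/\delta_*^2=c(G/\delta_*)^r.$$
The variable $\tilde y=y_2\operatorname{sgn}v$ starts above $-CG/\delta_*$ and satisfies $\dot{\tilde y}\ge-\phi_2(\tilde y)+c(G/\delta_*)^r$. It therefore rises above $cG/\delta_*$, and stays there, within a time
$$C(G/\delta_*)^{1-r}=C\,\frac G{R^2}\,\frac{\delta_*}R=o(\delta_*/R).$$
We conclude that
$$v(t)\,y_2(t)\ge cRG/\delta_*.\tag{17}$$

**Step 3. Rebounds occupy enough time.** Let $\mathcal T$ be the set of times with $1/4\le\sigma\le3/4$. Let $\psi$ equal $1$ on $[0,1/4]$, equal $0$ on $[3/4,1]$, and be affine between.

Consider the bounded function $\xi\psi(\sigma)\operatorname{sgn}v$. Its derivative is at least $cR$ where $\sigma<1/4$, at least $-CR/\delta_*$ on $\mathcal T$, and zero elsewhere. Since $Q\ge c/\delta_*$ where $\sigma\ge1/4$, (15) shows that the first set has measure $(1-o(1))t_R$. Integrating and using $Rt_R\to\infty$, we find
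$$|\mathcal T|\ge c\,\delta_*t_R.\tag{18}$$

**Step 4. Iteration.** Integrate (14). The initial interval of length $\delta_*/R=o(\delta_*t_R)$ contributes $o(RGt_R)$. After it, the contributions are as follows.

- On $\mathcal T$, the term $ag_2vy_2$ contributes at least $cRGt_R$, by (18) and by (17) with $\sigma_0=1/4$.
- On the rest of $\{\sigma_0\le\sigma\le1-\sigma_0\}$, this term is positive.
- Where $\sigma<\sigma_0$, it contributes at most $C\sigma_0^{\gamma/2}RGt_R$ in modulus, by (15). The same bound holds where $\sigma>1-\sigma_0$, since there $|v|\le C\sigma_0^{1/2}R$.
- The term $ag_2vz_3$ contributes at most $CKRGt_R$ in modulus, since $|z_3|\le KY$.

For small $\sigma_0$ and $K$, the energy thus increases by at least $c\eta R^2$. Write its final value as $R'^2$, so that $R'\ge(1+c\eta)R$. For large $K_2$, we have $|z_2|\le K_2R+C\eta R\le K_2R'$. Since $Y$ increases with $R$, the starting conditions hold again with $R'$.

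A launch satisfies these conditions with $R\asymp V$, after enlarging $K_2$ if necessary. The window lengths sum to $O(V^{1-r})$, while $E\to\infty$. This proves case 1.

**Proof of case 2:** For $X=(x,w)$, we have $|X(0)|\le CV$ and $|\dot X|\le C(|X|+B)$. As long as $v\ge V/2$, we have $\dot\xi\ge cV$ and $t\le C/V$. Gronwall's inequality gives $|X|\le CV+CL^2/V$.

Because $n\ge3$, $|\dot v|\le C(1+|X|)$. Therefore
$$|v-V|\le\frac CV\int_0^1\Big(V+\frac{L^2}V\Big)d\xi\le C.$$
So $v\ge V/2$ persists, and $\xi\to1$ within time $C/V$.

**Proof of case 3:** Here $z_3\equiv0$. With $w=w_1$ and $A=w_2=x_3$,
$$\dot\xi=v,\qquad\dot v=A,\qquad\dot A=-\phi_2(A+\Phi),\qquad\dot w=-\Phi+\kappa_2(v-w),$$
where $\Phi=\phi_1(w+b)+\kappa_2(v-w)$.

**Step 1. An almost monotone quantity.** Define
$$\Theta(A)=\int_0^A\frac{s}{\phi_2(s)}\,ds,\qquad J=v+\Theta(A).$$
Then $\Theta'\asymp(1+|A|)^{1-r}$. By (3), there is $c_1>0$ with $\Theta'(s)(\phi_2(s')-\phi_2(s))\ge c_1(s'-s)$ for $s'\ge s$. Put $K_3=2+2/c_1$.

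For large $\Lambda$, suppose that
$$\xi\ge0,\qquad|v|\le3\Lambda,\qquad|w|\le2K_3\Lambda.\tag{19}$$
With $\ell=C\Lambda^r\ge\Lambda^r$, we then have $-\ell\le\Phi\le CB^r+\ell$ and $|\dot w|\le\Phi+3\ell$. We also have $|\Phi|\le\ell$ where $\xi\le1/2$. In particular, $\dot A<0$ whenever $A>\ell$. Moreover,
$$\frac d{dt}\big(v+\Theta(A-\ell)\big)=\ell-\Theta'(A-\ell)\big[\phi_2(A+\Phi)-\phi_2(A-\ell)\big]\le\ell-c_1(\Phi+\ell).$$
Since $|\Theta(A)-\Theta(A-\ell)|\le C\Lambda^{r(2-r)}=o(\Lambda)$, we obtain the following.

(∗) On an interval of length $o(\Lambda^{1-r})$ where (19) holds, neither $J$ nor $J+c_1|w|$ increases by more than $o(\Lambda)$.

**Step 2. Choice of exponents.** Let $\mu_0=\max\{1,4-2r\}$, so that $r\mu_0<2$. Choose $\mu>\mu_0$ and put $\nu=\mu/(2-r)>2$. Choose $\nu'>\nu$ and $q>r^2$ with $q\ne2$. Taking $\mu,\nu',q$ close to their lower limits, we can arrange that
$$r\mu<2,\qquad(q-2)(\nu'-2)<3.\tag{20}$$
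Indeed, the limiting product is zero for $r\le3/2$. For $r>3/2$ it is $(r^2-2)(2r-3)/(2-r)$, which is below $3$ because $r<r_0$.

Let
$$\mathcal S_V=\{\xi=0,\ v=V,\ |w|\le V^\mu,\ -V^{r\mu}\le A\le V^2\}.$$
A fast launch lies in $\mathcal S_V$. We claim that, within time $CV^{1-r}$, a solution from $\mathcal S_V$ either ceases to exist or reaches $-\mathcal S_{V'}$ with $V'\ge2V$. The hypotheses are symmetric under a change of sign, so iterating this claim proves case 3. Below we assume that the solution continues to exist.

**Step 3. Approach.** Put $\Lambda=V^\mu$. Initially $J=o(\Lambda)$. Follow the solution while $V/2\le v\le2V$, $|w|\le K_3\Lambda$ and $J\ge-\Lambda$. This takes at most $2/V=o(\Lambda^{1-r})$.

By (∗), $|w|<K_3\Lambda$. Since $\ell=o(V^2)$, the bound $A\le V^2$ persists, and $v^2\le3V^2$. From $J\ge-\Lambda$ we get $-A\le CV^\nu$. Also, $-\dot A\le CB^{r^2}\le C\delta^{-q}$ whenever $A\le-\ell$, so
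$$-A\le\ell+CV^{-1}\delta^{1-q}.\tag{21}$$
The loss in $v^2/2$ is therefore at most
$$\ell+C\int_0^1\min\{V^\nu,V^{-1}\delta^{1-q}\}\,d\xi=o(V^2).$$
To see this, split the integral at $\delta=V^{2-\nu'}$ and use (20).

Thus $v>V/2$ persists, and the approach ends with $J=-\Lambda$. At that moment $A\le-cV^\nu$, so (21) forces $\xi>1/2$.

**Step 4. Return.** A *stage at level $\Lambda$* starts with $J=-\Lambda$, $|w|\le K_3\Lambda$, $v\le2V$ and $A\le\ell$. It ends when $\xi=0$ or $J=-2\Lambda$. Assume provisionally that (19) and $J\le-\Lambda/2$ hold during the stage.

If $v\ge-\Lambda/4$, then $A\le-c\Lambda^{1/(2-r)}$. Hence $v\le2V$ persists, and $v$ falls to $-\Lambda/4$ and stays at or below it. The stage lasts at most
$$C\Lambda^{(1-r)/(2-r)}+4/\Lambda=o(\Lambda^{1-r}).$$
Now (∗) gives $J\le-\Lambda+o(\Lambda)$ and $|w|<2K_3\Lambda$. Since $A\le\ell$ persists, $v=J-\Theta(A)\ge-2\Lambda-o(\Lambda)$. This justifies the provisional bounds.

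If the stage ends with $J=-2\Lambda$, a stage at level $2\Lambda$ begins. The durations sum to at most $CV^{1-r}$. As the solution continues to exist, there are only finitely many stages. So $\xi=0$ at some time $t_1$, with $v(t_1)=-V'\le0$. Let $\Lambda$ and $\ell$ refer to the last stage.

Where $\xi\le1/2$, we have $\dot A>0$ whenever $A<-\ell$. Thus, if $A(t_1)<-\ell$, then $A\le A(t_1)$ throughout the last descent from $\xi=1/2$ to $0$, and $V'^2\ge|A(t_1)|$. In all cases,
$$-\max\{V'^2,\ell\}\le A(t_1)\le\ell.$$
It follows that $\Lambda/2\le-J\le V'+CV'^{4-2r}+o(\Lambda)$, and therefore $V^\mu\le\Lambda\le CV'^{\mu_0}$. For large $V$ this gives $V'\ge2V$, $|w|\le V'^\mu$ and $\ell\le V'^{r\mu}\le V'^2$. The state lies in $-\mathcal S_{V'}$, as claimed. ∎

Theorems 1 and 2 together give the exact condition.

**Corollary 1.** Let $r\ge1$. Apply any controller (2), (4) of exponent $r$ to the undisturbed, fault-free triple integrator, with $h_d\equiv0$ and $\rho\equiv1$. Every solution starting in the funnel exists and remains in it for all time if and only if $r\ge r_*$. Consequently, this property holds for all plants and controllers of Section 2 if and only if $r\ge r_*$.

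## 4 Application to the Altitude Subsystem

The altitude subsystem of [1] has $n=4$. Its states are altitude, flight path angle, pitch angle and pitch rate. Let $\rho_2$ be its performance function and $\varphi_2$ its error transformation, and set $\rho=\rho_2/\varphi_2$. Suppose that $h_d$ and $\rho_2$ have two bounded continuous derivatives and that Assumptions 1–3 hold.

Since $\xi^2\varepsilon/\delta=\varepsilon/\delta-\varepsilon$, the first virtual control of [1] has the form (2). In the notation of that paper,
$$k_b=\frac1{g_h\rho_2}\Big(\varphi_2\sum_{j=2}^4\frac1{\lambda_{hj}}+\frac{k_{h4}\varphi_{2m}^2\rho^2}{\lambda_{h1}}\Big).$$
Its filters and remaining control laws have the form (4). The disturbance estimates may be omitted, or absorbed in $f_i$ and $d_i$ if they are given bounded $C^1$ signals with bounded derivatives. We do not analyze the observers or flexible modes of [1], and we treat the aerodynamic gains as functions of time.

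Within this model, Theorem 1 covers the value $r=3$ used in [1]. The altitude error stays in the funnel, and so meets its appointed-time specification, from all initial attitudes, rates and filter states. No inequality among the gains and time constants is needed. The same is true for $r=13/7$. For $r=9/5$, and for $r=1$, Theorem 2 shows that every tuning admits escaping solutions.

## 5 Conclusion

For strict-feedback plants satisfying Assumptions 1–3, a logarithmic barrier followed by dynamic surface filters preserves the funnel and gives a fixed-time bound whenever the common exponent is at least the tribonacci constant. This constant cannot be lowered for any order $n\ge3$ or any choice of gains. For the triple integrator, every exponent in $[1,r_*)$ fails. Whether every exponent in $(1,r_0)$ also fails for each fixed $n\ge4$ is not settled here.

## References

[1] T. Zhao and F. Hao, Appointed-time fault-tolerant control for flexible hypersonic vehicles with unmeasurable states independent of initial errors, arXiv:2504.09414, 2025.

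[2] C. P. Bechlioulis and G. A. Rovithakis, Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance, *IEEE Trans. Automatic Control*, 53(9): 2090–2099, 2008.

[3] A. Ilchmann, E. P. Ryan and C. J. Sangwin, Tracking with prescribed transient behaviour, *ESAIM: Control, Optimisation and Calculus of Variations*, 7: 471–493, 2002.

[4] D. Swaroop, J. K. Hedrick, P. P. Yip and J. C. Gerdes, Dynamic surface control for a class of nonlinear systems, *IEEE Trans. Automatic Control*, 45(10): 1893–1899, 2000.

[5] A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, *IEEE Trans. Automatic Control*, 57(8): 2106–2110, 2012.

[6] M. Golestani, Y. Song, W. Liu, G. Duan and H. Kong, Practical prescribed-time prescribed performance control with asymptotic convergence: a vanishing sigma-modification approach, arXiv:2601.14882, 2026.

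[7] C. P. Bechlioulis and G. A. Rovithakis, A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems, *Automatica*, 50(4): 1217–1226, 2014.

[8] J. Schaa and T. Berger, Funnel control with input filter for nonlinear systems of higher relative degree, arXiv:2605.19777, 2026.

[9] B. Mao, X. Wu, H. Liu, Y. Xu and J. Lü, Adaptive fuzzy tracking control with global prescribed-time prescribed performance for uncertain strict-feedback nonlinear systems, arXiv:2210.16477, 2022.

[10] Z.-P. Jiang, I. M. Y. Mareels and Y. Wang, A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems, *Automatica*, 32(8): 1211–1215, 1996.

[11] V. Andrieu, L. Praly and A. Astolfi, Homogeneous approximation, recursive observer design, and output feedback, *SIAM J. Control and Optimization*, 47(4): 1814–1850, 2008.
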